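# In-Context EM with Fading Memory Always Converges If and Only If Its Recency Bias Is Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can exploit unlabeled examples in its prompt by running expectation-maximization (EM) along a chain of thought (CoT). In the construction of Liu and Yang (2025), however, the E-step attends to *every* estimate written so far, discounted by a recency bias. The existing analysis passes to a limit in which only the newest estimate is read. In this work, we ask which recency biases make the actual computation converge. We prove that a linear bias of any nonnegative slope gives convergence to a stationary point of the likelihood on every prompt. Conversely, with at least three classes and a constant step size, *every* other bias with summable weights fails: on an open set of prompts, a predicted label alternates forever. This covers all sliding windows holding two or more estimates, all summable power laws, and arbitrarily small perturbations of a linear bias with positive slope.

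## 1 Introduction

In augmented in-context learning (ICL), a prompt contains a few labeled examples and many unlabeled ones. Liu and Yang (2025) construct a four-layer transformer that uses such a prompt to estimate the class means of a Gaussian mixture. Each CoT step appends a block of estimates, and a softmax attention layer assigns the unlabeled points to classes.

The resulting algorithm differs from EM because old blocks remain in the context. A point can be assigned to a class on the strength of an estimate that was abandoned many steps ago. To suppress this effect, the construction adds a bias $\beta\tau$ to the logits of block $\tau$, and its convergence proof takes $\beta\to\infty$.

This suggests that old estimates are a source of error, and that removing them, say with a sliding window, can only help. It leads to the following question:

> *How must a transformer discount its earlier thoughts for in-context EM to converge?*

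We show that the answer depends on the shape of the discount, whatever its strength. Our main contributions are as follows.

- **Convergence under a Linear Bias.** For every $\beta\in[0,\infty]$ and every prompt, the chain has finite length and converges to a stationary point of the likelihood (Theorem 1). No separation or initialization assumption is needed. For Gaussian prompts with enough labels and small steps, the limit has squared error $O(1/M)$ with $M$ unlabeled examples, uniformly in $\beta$ (Corollary 2).

- **Loops under Every Other Fading Bias.** For every nonlinear bias with summable weights and every constant step size, we construct an open set of prompts on which the chain loops forever (Theorem 3). Together, the two theorems give an exact characterization (Corollary 4).

## 2 Related Works

**ICL with Unlabeled Data.** The closest work is Liu and Yang (2025), whose recursion we study. Their guarantee is local, and its proof uses $\beta\to\infty$ and well-separated means. Li et al. (2025) analyze semi-supervised ICL with linear attention, and He et al. (2025) show that transformers can approximate EM. These works do not analyze an E-step that reads past iterates.

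**Long Chains of Thought.** Cai and Cao (2026) show that linear attention over earlier iterates can learn momentum for linear regression. Pipis et al. (2025) study why trained reasoning models loop. Blumer et al. (2026) design a transformer whose empirical token frequencies do not converge. In our setting the weights implement a descent method, and we characterize the positional biases that preserve its convergence.

**Positional Biases.** The linear bias is ALiBi (Press et al., 2022), and power-law weights appear in KERPLE (Chi et al., 2022). It is known that ALiBi is equivalent to a bias depending on the key alone, and that summability of the weights decides whether attention dilutes. Lian (2026) discusses both facts.

**EM and Delayed Dynamics.** Theorem 1 combines the online softmax recursion (Milakov and Gimelshein, 2018), the free-energy view of partial E-steps (Neal and Hinton, 1998), and the Łojasiewicz method (Absil et al., 2005). An additional argument is needed because our two half-steps can run at incomparable speeds. For Theorem 3, the nearest precedents we know are delay-induced oscillations in symmetric networks (Marcus and Westervelt, 1989) and the chained $k$-means gadgets of Vattani (2011). We know of no earlier result singling out exponential forgetting as the only safe choice for EM.

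## 3 Preliminaries

**Notations.** We write $e_i$ for the standard basis of $\mathbb R^C$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Let $\varphi(x)=e^{-\|x\|^2/2}$. Positive constants $c,K$ may change from line to line.

### 3.1 Augmented In-context Learning

A prompt consists of labeled examples $(\tilde x_l,\tilde y_l)\in\mathbb R^d\times[C]$, $l\in[N]$, and unlabeled examples $x_1,\dots,x_M\in\mathbb R^d$. In the *Gaussian model*, examples are independent, classes are uniform, and class $i$ has law $\mathcal N(\mu_i^*,I)$. Any known isotropic covariance reduces to this case by scaling. Prompts are arbitrary unless we invoke this model.

For $\mu=(\mu_1,\dots,\mu_C)$, define the posterior and the negative log-likelihood, up to a constant, by

$$q_{ij}(\mu)=\frac{\varphi(x_j-\mu_i)}{\sum_c\varphi(x_j-\mu_c)},\qquad \mathcal L(\mu)=-\frac1M\sum_j\log\sum_i\varphi(x_j-\mu_i).$$

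For probability vectors $p_1,\dots,p_M$ on $[C]$, the *free energy* is

$$F(p,\mu)=\frac1M\sum_{i,j}p_{ij}\Big(\tfrac12\|x_j-\mu_i\|^2+\log p_{ij}\Big)=\mathcal L(\mu)+\frac1M\sum_j\mathrm{KL}\big(p_j\,\|\,q_j(\mu)\big).\tag{1}$$

### 3.2 Chain of Thought with a Recency Bias

**Definition 1 (Recency kernel).** A recency kernel is a nonincreasing function $k:\{0,1,\dots\}\to[0,1]$ with $k(0)=1$. It adds the bias $\log k(a)$ to the logits of a block of age $a$. The bias is *linear* if $k(a)=e^{-\beta a}$ for some $\beta\in[0,\infty]$, where $\beta=\infty$ means $k=(1,0,0,\dots)$. It is *fading* if $\sum_a k(a)<\infty$.

Given step sizes $\eta_t\in(0,1]$, the chain starts at $\mu^0=0$ and follows

$$p_{ij}^t=\frac{\sum_{\tau=0}^t k(t-\tau)\,\varphi(x_j-\mu_i^\tau)}{\sum_{c}\sum_{\tau=0}^t k(t-\tau)\,\varphi(x_j-\mu_c^\tau)},\tag{2}$$

$$\mu_i^{t+1}=\mu_i^t+\frac{\eta_t}{M}\sum_jp_{ij}^t(x_j-\mu_i^t)+\mathbf 1_{\{t=0\}}\frac CN\sum_{l:\tilde y_l=i}\tilde x_l.\tag{3}$$

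The predicted label at step $t$ is $\hat y_j^t=\arg\min_i\|x_j-\mu_i^t\|$.

For a linear bias and $\eta_t=\alpha/(T'+t)$, this is the recursion in the expressiveness theorem of Liu and Yang (2025). A general kernel changes only the positional bias of their first layer. We take (2)–(3) as the definition of the model.

## 4 Convergence under a Linear Bias

We first show that a linear bias works at every slope, even when nothing is forgotten.

**Theorem 1 (Convergence on Every Prompt).** *Let the bias be linear and let $\sum_t\eta_t=\infty$. For every prompt and every $t\ge1$,*

$$F(p^{t+1},\mu^{t+1})\le F(p^t,\mu^t)-\frac{1}{2\eta_t}\|\mu^{t+1}-\mu^t\|^2.\tag{4}$$

*Moreover, $\sum_t\|\mu^{t+1}-\mu^t\|<\infty$. The limit $\mu^\infty$ satisfies $\nabla\mathcal L(\mu^\infty)=0$, and $p^t\to q(\mu^\infty)$.*

*Proof sketch.* In **Step 1**, we observe that ageing multiplies all old weights by the same factor. Hence

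$$p_j^{t+1}=(1-\lambda_j^t)\,p_j^t+\lambda_j^t\,q_j(\mu^{t+1}),\tag{5}$$

where $\lambda_j^t$ is the attention that $x_j$ pays to the newest block. This is a damped E-step, so it decreases $F$. In **Step 2**, we bound the length of the trajectory by treating the larger and smaller of two residuals separately. In **Step 3**, we identify the limit. The complete proof is in Appendix A.1. ∎

The benefit of unlabeled data therefore survives at every slope.

**Corollary 2 (Class Mean Estimation Error).** *In the Gaussian model with distinct means, there are $K,\eta_*>0$, depending only on $\mu^*$, with the following property. Let $\epsilon\in(0,\frac12)$ and $\min(N,M)\ge K\log(1/\epsilon)$. With probability at least $1-\epsilon$, for all $\beta\in[0,\infty]$ and all step sizes with $\eta_t\le\eta_*$ and $\sum_t\eta_t=\infty$,*

$$\|\mu^\infty-\mu^*\|^2\le K\,\frac{\log(1/\epsilon)}{M}.$$

**Remark 1.** The schedule $\alpha/(T'+t)$ qualifies when $T'\ge\alpha/\eta_*$. Liu and Yang (2025) state the bound $O(\log(1/\epsilon)/(N+M^{1/4}))$ after finitely many steps. Corollary 2 concerns the limit of the chain, and is sharper when $M\gg N$.

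## 5 Loops under Every Other Fading Bias

Under a nonlinear bias, ageing changes the relative weight of two old tokens. The assignment $p_j^t$ can then move away from the current posterior, which raises the free energy. However small this effect is, some prompts use it to keep the chain moving.

**Theorem 3 (Persistent Loops).** *Let the bias be fading and not linear. Let $C\ge3$ and $\eta\in(0,1]$. There are integers $d,M,t_0$ and $P\ge2$, a number $\delta>0$, and a nonempty open set of prompts with one labeled example per class, such that the following holds. For every prompt in this set and all step sizes with $|\eta_t-\eta|\le\delta$, the chain $\mu^t$ does not converge, and for all $t\ge t_0$,*

$$\hat y_1^t=\begin{cases}1,&P\text{ divides }t,\\3,&\text{otherwise.}\end{cases}$$

*Proof sketch.* In **Step 1**, we show that prompts can simulate circuits in which each unlabeled point reads and pushes the means along one direction. In **Step 2**, we locate the first age at which $k$ departs from a geometric sequence. Points that attend to two old tokens react at that age, and we combine them into *pumps* that produce a delayed pulse. In **Step 3**, we arrange the pumps on a ring, where *relays* use each pulse to prepare later ones. In **Step 4**, we prove stability. A pump amplifies errors for only a bounded time, the relays pass on an exponentially small error, and the remaining error decays while the pulse travels around the ring. The complete proof is in Appendix B. ∎

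**Corollary 4 (Characterization).** *Fix $C\ge3$, a constant step size in $(0,1]$, and a fading bias. The chain converges on every prompt in every dimension if and only if the bias is linear.*

**Remark 2.** Truncating a linear bias of finite slope to the last $W$ blocks destroys the guarantee for every $2\le W<\infty$. Both $W=1$ and $W=\infty$ are safe.

**Remark 3.** The looping prompts are adversarial, and their dimension depends on $k$, $C$ and $\eta$. Since they form an open set, they have positive probability in the Gaussian model, but this probability may be tiny. We do not claim endless loops for vanishing step sizes. For $\eta_t=\eta T'/(T'+t)$, Theorem 3 shows that the loop lasts until at least time $\lfloor\delta T'\rfloor$.

## 6 Conclusion

With a linear bias, attention over the whole chain of thought is a damped E-step, and in-context EM converges on every prompt. At a constant step size and with at least three classes, no other fading bias has this property. We leave open the necessity of a linear bias for two classes or in a fixed dimension, and the classification of nonsummable kernels.

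---

# Supplementary Materials

## A Proof of Convergence

### A.1 Proof of Theorem 1

Fix the prompt and let $t\ge1$. Constants may depend on the prompt, but not on $t$.

**Step 1: Both half-steps decrease the free energy.**

Let $W_j^t$ be the denominator in (2). Since $k(a+1)=e^{-\beta}k(a)$,

$$W_j^{t+1}p_{ij}^{t+1}=e^{-\beta}W_j^tp_{ij}^t+\varphi(x_j-\mu_i^{t+1}).$$

This gives (5) with $\lambda_j^t=\sum_c\varphi(x_j-\mu_c^{t+1})/W_j^{t+1}\in(0,1]$. Next, put

$$n_i(p)=\frac1M\sum_jp_{ij},\qquad m_i(p)=\frac{\sum_jp_{ij}x_j}{\sum_jp_{ij}},\qquad\gamma_i^t=\eta_t\,n_i(p^t)\in(0,1].$$

Then (3) reads $\mu_i^{t+1}=(1-\gamma_i^t)\mu_i^t+\gamma_i^tm_i(p^t)$. All means thus stay in the convex hull of $0$, the $\mu_c^1$ and the $x_j$. On this hull, $\varphi(x_j-\cdot)\ge\varphi_0$ for some $\varphi_0>0$. Consequently

$$p_{ij}^t,\ q_{ij}(\mu^t)\ge\varphi_0/C,\qquad\gamma_i^t/\gamma_{i'}^t\ge\varphi_0/C,\qquad\lambda_j^t/\lambda_{j'}^t\ge\varphi_0^2.\tag{6}$$

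Split each step into an M-step $(p^t,\mu^t)\to(p^t,\mu^{t+1})$ and an E-step $(p^t,\mu^{t+1})\to(p^{t+1},\mu^{t+1})$.

For fixed $p$, the function $F$ equals $\sum_i\frac{n_i}2\|\mu_i-m_i\|^2$ plus a constant. The M-step therefore decreases it by

$$\sum_i\frac{n_i\gamma_i(2-\gamma_i)}2\|\mu_i-m_i\|^2\ \ge\ \sum_i\frac{n_i\gamma_i}2\|\mu_i-m_i\|^2=\frac{\|\mu^{t+1}-\mu^t\|^2}{2\eta_t}.\tag{7}$$

By (1), convexity of KL and Pinsker's inequality, the E-step decreases $F$ by at least

$$\frac1M\sum_j\lambda_j\,\mathrm{KL}(p_j\|q_j)\ \ge\ \frac1{2M}\sum_j\lambda_j\|p_j-q_j\|_1^2,\tag{8}$$

where $p=p^t$ and $q=q(\mu^{t+1})$. This proves (4).

**Step 2: The trajectory has finite length.**

Define the residuals

$$R_{\rm M}=\sum_i\|\mu_i-m_i(p)\|,\qquad R_{\rm E}=\sum_j\|p_j-q_j(\mu)\|_1.$$

The length $\ell$ of a half-step is $\sum_i\|\Delta\mu_i\|$ or $\sum_j\|\Delta p_j\|_1$, respectively. Each half-step has three properties.

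1. Its own residual decreases by exactly $\ell$, because each vector moves along the segment toward its target.
2. The other residual increases by at most $K\ell$, because $m$ and $q$ are Lipschitz on the region of Step 1.
3. $F$ decreases by at least $c\ell$ times its own residual before the step. This follows from (6)–(8) and Cauchy–Schwarz.

We have $\nabla_{\mu_i}F=n_i(\mu_i-m_i)$. The gradient in $p_j$, taken within the simplex, is the projection of $(\log p_j-\log q_j)/M$. By (6),

$$\|\nabla F\|\le K\max(R_{\rm M},R_{\rm E}).$$

Let $F_\infty$ be the limit of $F$ along the half-steps, and put $G=F-F_\infty$. If $G$ reaches zero, then (7)–(8) show that the trajectory stops. Otherwise, Lemma C.1 gives $\vartheta\in(0,1)$ with $G^\vartheta\le K\max(R_{\rm M},R_{\rm E})$ at all late half-steps.

Call a half-step *major* if its own residual is at least the other one, and *minor* otherwise. For a late major half-step from $G$ to $G'$, concavity and property 3 give

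$$G^{1-\vartheta}-G'^{\,1-\vartheta}\ge(1-\vartheta)G^{-\vartheta}(G-G')\ge c\ell.$$

Since $G$ never increases, the major half-steps have finite total length.

Now consider $\Psi=\min(R_{\rm M},R_{\rm E})\ge0$. By property 1, a minor half-step decreases $\Psi$ by at least $\ell$. By property 2, a major half-step increases it by at most $K\ell$. The minor half-steps therefore have finite total length as well.

**Step 3: The limit is stationary.**

Divide the numerator and denominator of (2) by $\sum_{a\le t}k(a)$. They become weighted averages in which the weight of each fixed block tends to zero. Since $\mu^\tau\to\mu^\infty$, we get $p^t\to q(\mu^\infty)$. Hence $(\mu^{t+1}-\mu^t)/\eta_t\to-\nabla\mathcal L(\mu^\infty)$. Finite length and $\sum_t\eta_t=\infty$ force this limit to vanish. ∎

### A.2 Proof of Corollary 2

Here constants depend only on $\mu^*$. Write $\mathcal L_x$ for the loss of a single point $x$. We apply Lemma C.2 a bounded number of times. For $K$ large enough in the statement, the total failure probability is at most $\epsilon$.

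**Step 1: The empirical loss has a barrier around the truth.**

The matrix $\mathbb E\nabla^2\mathcal L_x(\mu^*)$ is the Fisher information. A null vector $v$ would satisfy

$$\sum_i\varphi(x-\mu_i^*)\langle x-\mu_i^*,v_i\rangle=0\quad\text{for all }x.$$

Exponentials with distinct exponents are linearly independent over the polynomials, so $v=0$. Let $4h>0$ be the least eigenvalue.

For $r\le1$, let $\omega_r(x)$ be the supremum of $\|\nabla^2\mathcal L_x(\mu)-\nabla^2\mathcal L_x(\mu^*)\|$ over the closed ball $\mathcal B$ of radius $r$ around $\mu^*$. We have $\omega_r(x)\le K(1+\|x\|^2)$. By dominated convergence, we can fix $r$ with $\mathbb E\omega_r\le h$.

Apply Lemma C.2 to $\omega_r$, to the Hessian at $\mu^*$, and to the gradient at $\mu^*$, which is centered and sub-Gaussian. We obtain

$$\nabla^2\mathcal L\succeq hI\ \text{ on }\mathcal B,\qquad\|\nabla\mathcal L(\mu^*)\|\le K\sqrt{\log(1/\epsilon)/M}\le hr/4.\tag{9}$$

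Thus $\mathcal L\ge\mathcal L(\mu^*)+hr^2/4$ on $\partial\mathcal B$.

**Step 2: The free energy falls below the barrier.**

Consider all $\beta\in[0,\infty]$ and all histories with $\mu^0=0$ and $\mu^1,\dots,\mu^t$ within distance $r'<r$ of $\mu^*$. Let $\Lambda_{t,r'}(x)$ be the supremum of the absolute difference between the free energy of the single point $x$ at step $t$ and $\mathcal L_x(\mu^*)$.

Block 0 carries at most a fraction $1/(t+1)$ of the kernel weight. Hence $\Lambda_{t,r'}(x)\to0$ as $t\to\infty$ and $r'\to0$. Also $\Lambda_{t,r'}(x)\le K(1+\|x\|^2)$, so we can fix $t_1,r'$ with $\mathbb E\Lambda_{t_1,r'}\le hr^2/16$.

By Lemma C.2, the empirical mean of $\Lambda_{t_1,r'}$ is at most $hr^2/8$, the labeled term in (3) is within $r'/2$ of $\mu^*$, and $\frac1M\sum_j\|x_j\|\le K$. For small $\eta_*$, the unlabeled terms in the first $t_1$ steps move the means by at most $Kt_1\eta_*\le r'/2$ in total. Therefore

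$$F(p^{t_1},\mu^{t_1})\le\mathcal L(\mu^*)+hr^2/8.$$

**Step 3: The chain cannot cross the barrier.**

For $t\ge t_1$ and any $\mu$ on the segment from $\mu^t$ to $\mu^{t+1}$, convexity of $F(p^t,\cdot)$ and (7)–(8) give

$$\mathcal L(\mu)\le F(p^t,\mu)\le F(p^t,\mu^t)\le\mathcal L(\mu^*)+hr^2/8.$$

No such segment meets $\partial\mathcal B$. By Theorem 1, $\mu^\infty$ is a stationary point in $\mathcal B$. By (9), $\|\mu^\infty-\mu^*\|\le\|\nabla\mathcal L(\mu^*)\|/h$, which proves the claim. ∎

## B Proof of Persistent Loops

Fix $k,C,\eta$ as in Theorem 3, and put $\rho=1-\eta/C\in(0,1)$.

**Step 1: Prompts simulate circuits.**

A *circuit* is a finite set $J$ of units. Unit $j$ has a vector $u_j\in\mathbb R^D$, offsets $b_j\in\mathbb R^C$, and a *home class* $h_j\in[C]$. A state is a matrix $\theta\in\mathbb R^{D\times C}$ with columns $\theta_i$.

Given states $\theta^1,\dots,\theta^t$, unit $j$ gives the token $(i,\tau)$ the *score*

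$$S_{ij}^\tau=\langle u_j,\theta_i^\tau\rangle+b_{ij}.$$

For a gain $A\ge1$, define the probability vector $\hat p_j^t$ by $\hat p_{ij}^t\propto\sum_{\tau=1}^tk(t-\tau)e^{AS_{ij}^\tau}$. An *$\varepsilon$-run from $\bar\theta^1$* is a sequence with $\|\theta^1-\bar\theta^1\|_\infty\le\varepsilon$ and

$$\Big\|\theta^{t+1}-\rho\theta^t-\sum_ju_j(\hat p_j^t-e_{h_j})^\top\Big\|_\infty\le\varepsilon\qquad(t\ge1).\tag{10}$$

**Lemma B.1.** *Fix a circuit, $A$, $\bar\theta^1$ and $\varepsilon\in(0,1)$. There are $\delta>0$ and a nonempty open set of prompts in dimension $C+D$, with one labeled example per class, with the following property. Whenever $|\eta_t-\eta|\le\delta$ for all $t$, a fixed affine image $\theta^t$ of $\mu^t$ is an $\varepsilon$-run from $\bar\theta^1$. Each unit $j$ corresponds to an unlabeled point $x_j$, and $\hat y_j^t=i$ whenever $S_{ij}^t\ge S_{cj}^t+\frac12$ for all $c\ne i$.*

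*Proof.* For a large integer $m$, let

$$M=Cm+|J|,\qquad R=M^{1/4},\qquad L=\sqrt{M/\eta},\qquad v_i=\sum_{j:h_j=i}u_j.$$

The unlabeled data consist of one point $x_j$ per unit and $m$ copies of an anchor $x_i^\circ$ per class:

$$x_j=\Big(\frac{Ab_j}R,\ \sqrt A\,Lu_j\Big),\qquad x_i^\circ=\Big(Re_i,\ -\frac{\sqrt A\,v_i}{(1-\rho)L}\Big).$$

Write $\mu_i=(Re_i+\zeta_i,\ \sqrt A\,\theta_i/L)$. Let $\mathcal G$ be the region

$$\max_i\|\zeta_i\|\le M^{-1/2},\qquad\|\theta\|_\infty\le\|\bar\theta^1\|_\infty+\frac{1+\sum_j\|u_j\|_\infty}{1-\rho}.$$

For the moment, omit block 0 and take $\eta_t=\eta$. Suppose that blocks $1,\dots,t$ lie in $\mathcal G$. As $M\to\infty$, uniformly in $t$ and in these blocks,

$$\langle x_j,\mu_i^\tau\rangle-\tfrac12\|\mu_i^\tau\|^2=AS_{ij}^\tau-\tfrac12R^2+O(M^{-1/4}),\tag{11}$$

and $\|x_i^\circ-\mu_c^\tau\|^2=2R^2\mathbf 1_{\{c\ne i\}}+o(1)$. Thus $p_j^t=\hat p_j^t+O(M^{-1/4})$, and each anchor gives its own class mass $1-O(e^{-R^2})$.

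Since $\eta m/M=1-\rho+O(1/M)$ and $\eta L^2/M=1$, the update (3) becomes

$$\zeta_i^{t+1}=\rho\zeta_i^t+O(M^{-3/4}),\qquad\theta_i^{t+1}=\rho\theta_i^t-v_i+\sum_j\hat p_{ij}^tu_j+O(M^{-1/4}).$$

Fix $M$ so large that these two errors are at most $\frac12(1-\rho)M^{-1/2}$ and $\varepsilon/2$, and the error in (11) is at most $1/10$.

To restore block 0, translate the data and $\mathcal G$ by a vector $o$. Block 0 stays at the origin, and everything else in the steps $t\ge1$ is translation equivariant. Since $k(t)\le k(0)$, the weight of block 0 relative to the newest block tends to zero as $\|o\|\to\infty$, uniformly in $t$. Fix a large $o$.

With one labeled point $\tilde x_i$ per class, $\mu_i^1=\tilde x_i+\frac{\eta_0}{CM}\sum x$, where the sum is over all unlabeled points. Choose $\tilde x_i$ so that $\zeta^1=0$ and $\theta^1=\bar\theta^1$.

Finally, perturb the points and the step sizes slightly. This changes $\mu^1$ slightly. For a history in the bounded region $\mathcal G$, it changes all logits, and hence the update, by a uniformly small amount. For large $o$ and small perturbations, all three error bounds hold with an extra factor of two. Induction then keeps the chain in $\mathcal G$ and gives (10). The claim about labels follows from (11). ∎

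**Step 2: A nonlinear bias produces delayed responses.**

Let $\kappa=k(1)$. If $\kappa=0$, the bias would be linear with $\beta=\infty$, so $\kappa>0$. Let $s\ge2$ be the least integer with $k(s)\ne\kappa^s$.

For $\sigma\in\{-s,1-s\}$, define two functions on $\mathbb Z$. When $\sigma\le r\le0$ and $k(r-\sigma)>0$, set

$$\pi_{\sigma,\rm hard}(r)=1,\qquad\pi_{\sigma,\rm soft}(r)=\frac{k(r-\sigma)}{k(r-\sigma)+k(r-\sigma+1)}.$$

Set both to zero otherwise.

**Lemma B.2.** *Every function supported on $\{-1,0\}$ is a linear combination of these four functions.*

*Proof.* The function $\pi_{\sigma,\rm soft}-\pi_{\sigma,\rm hard}/(1+\kappa)$ vanishes for $r>0$. By the choice of $s$, it also vanishes for $r<\sigma+s-1$ and is nonzero at $r=\sigma+s-1$. This point is $-1$ for $\sigma=-s$ and $0$ for $\sigma=1-s$, so the two functions form a triangular basis. ∎

**Step 3: We build a circuit and a target trajectory.**

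Let $P\ge2s+8$ and $t_0=s+3$. From now on, *constants are independent of $P$, $A$ and $t$*. We identify a row of $\theta$ with its standard basis vector in $\mathbb R^D$.

Each unit will also have an *away class* $h_j'$ and a *target share* $\bar\pi_j^t\in[0,1]$. Its target distribution is $\bar p_j^t=e_{h_j}+\bar\pi_j^t(e_{h_j'}-e_{h_j})$. We construct target states satisfying

$$\bar\theta^{t+1}-\rho\bar\theta^t=\sum_j\bar\pi_j^t\,u_j(e_{h_j'}-e_{h_j})^\top\qquad(t\ge1).\tag{12}$$

We call the $j$-th summand the *force* of unit $j$.

*Modules and pumps.* There is one module for each $(n,i)\in\mathbb Z_P\times\{1,2\}$. It *fires* at the times $\nu\ge t_0$ with $\nu\equiv n\pmod P$. The *local time* of a firing is $r=t-\nu$.

The module has eight units called pumps, indexed by $(\sigma,\chi,\pm)$ with $\chi\in\{\text{soft},\text{hard}\}$. A $+$ pump has home 3 and away $i$. A $-$ pump has home $i$ and away 3. At each firing, both have target share $\pi_{\sigma,\chi}(r)$.

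The module owns ten rows: $z$, $g$, and one row $y_j$ per pump. Put $i'=3-i$. These rows of $\bar\theta^t$ are zero except as follows.

| Row | Local time | Value in $\mathbb R^C$ |
|---|---|---|
| $z$ | $0$ | $e_i-e_3$ |
| $g$ | $0$ | $2e_{i'}-e_i-e_3$ |
| $y_j$, soft pumps only | $\sigma-1$ | $e_{h_j}-e_{i'}$ |
| $y_j$ | $\sigma$ | $2(e_{h_j'}-e_{i'})$ |
| $y_j$ | $1$ | $2(e_{h_j}-e_{i'})$ |

Pump $j=(\sigma,\chi,\pm)$ has home offset $0$, away offset $-1$, and vector

$$u_j=y_j\pm Z_{\sigma,\chi}\,z+Yg,$$

with constants $Z_{\sigma,\chi},Y$ chosen below. The two pumps of a $\pm$ pair exert the total force

$$\pi_{\sigma,\chi}(r)\,\big(y_+-y_-+2Z_{\sigma,\chi}\,z\big)(e_i-e_3)^\top.\tag{13}$$

In particular, their force on the $g$ and $y$ rows does not depend on $Z_{\sigma,\chi}$ or $Y$.

*Relays.* Consider first the two-sided pattern in which module $(n,i)$ fires at all integers $\nu\equiv n$. Let $f^t$ be the matrix whose $g$ and $y$ rows are those of $\bar\theta^{t+1}-\rho\bar\theta^t$ minus the pump forces, and whose other rows are zero.

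The sequence $f^t$ is $P$-periodic. Its columns satisfy $f_1^t+f_2^t+f_3^t=0$, and all further columns vanish. Only modules at local times $-s-2\le r\le1$ contribute to it. Hence $\|f^t\|_1$ is bounded in terms of $s$ alone, and $|\langle f_i^n,\bar\theta_c^t\rangle|\le K_0$ for all indices, with $K_0$ depending only on $s$. Put $\Phi=4K_0+2$.

Relay $(n,i)$ has home 3, away $i$, home offset $0$, away offset $-\Phi/2$, and vector

$$\Phi\,(z_{n,i}-z_{n+1,i})+f_i^n.$$

Its target share is 1 when module $(n,i)$ fires, and 0 at all other times.

At time $t$, the two active relays supply exactly $f^t$ on the $g$ and $y$ rows. On a row $z$, in multiples of $e_i-e_3$, the relays exert $-\Phi$ at $r=-1$ and $\Phi$ at $r=0$. Equation (12) requires $1$ and $-\rho$ at these times. By Lemma B.2, we can choose the $Z_{\sigma,\chi}$ so that

$$2\sum_{\sigma,\chi}Z_{\sigma,\chi}\,\pi_{\sigma,\chi}(r)=(1+\Phi)\mathbf 1_{\{r=-1\}}-(\rho+\Phi)\mathbf 1_{\{r=0\}}.$$

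By (13), the two-sided pattern now satisfies (12). Set $Y=1+\max|Z_{\sigma,\chi}|$.

*Starters.* Return to the pattern with firings only at $\nu\ge t_0$. On the module rows, let $Q^t$ be $\bar\theta^{t+1}-\rho\bar\theta^t$ minus the pump and relay forces.

For $t>t_0$, every omitted firing has $r\ge2$, so $Q^t=0$. For $1\le t\le t_0$, the norm $\|Q^t\|_1$ is bounded by a constant, the first three columns sum to zero, and the other columns vanish.

Add one last row $w$, so that $D=20P+1$. For $1\le l\le t_0$ and $i\in\{1,2\}$, starter $(l,i)$ has home 3, away $i$, home offset $0$, away offset $-\Omega\rho^{\,l-1/2}$, and

$$\text{vector }\ w+Q_i^l-Q_i^{l+1},\qquad\text{target share }\ \mathbf 1_{\{t\le l\}}.$$

The constant $\Omega$ is chosen below. On the module rows, the starter forces telescope to $Q^t$. Let row $w$ of $\bar\theta^1$ be $-\Omega e_3$, and define its later values by (12). Then (12) holds on all rows for all $t\ge1$.

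*Target scores.* Along $\bar\theta$, the scores are as follows. The relay entries hold up to an error of $K_0$.

| Unit | Block | Home | Away |
|---|---|---|---|
| Pump | $r=\sigma-1$, soft only | $1$ | $-1$ |
| | $r=\sigma$ | $0$ | $1$ |
| | $r=0$ | $\le-1$ | $\le-1$ |
| | $r=1$ | $2$ | $-1$ |
| | otherwise | $0$ | $-1$ |
| Relay $(n,i)$ | module $(n,i)$ fires | $-\Phi$ | $\Phi/2$ |
| | module $(n+1,i)$ fires | $\Phi$ | $-3\Phi/2$ |
| | otherwise | $0$ | $-\Phi/2$ |

In block $t$, starter $(l,i)$ has home score $-\Omega\rho^{\,t-1}+O(1)$ and away score $-\Omega\rho^{\,l-1/2}+O(1)$, with errors bounded independently of $\Omega$. We can therefore choose a constant $\Omega$ such that, for each starter:

- the away score exceeds the home score by at least 1 in every block $t\le l$;
- each home score after block $l$ exceeds the away scores of all blocks by at least 1.

Finally, give every class other than home and away the offset $-\Gamma$. The target states are uniformly bounded, so for a large constant $\Gamma$ these classes score at least 1 below both home and away in every block.

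By construction, there are constants $U\ge\max_j\|u_j\|_1$ and $S$ bounding all target scores in absolute value. For each row, the number of units whose vector is nonzero in that row is also bounded by a constant.

**Step 4: Every sufficiently accurate run follows the target forever.**

Put $\varepsilon=e^{-A/2}$, and assume that $P$ satisfies

$$e^{A(2S+1)}\sum_{a\ge P/2}k(a)\le1.\tag{14}$$

Consider an $\varepsilon$-run from $\bar\theta^1$. For a given module, let $E_t$ be the largest absolute entry of $\theta^t-\bar\theta^t$ in its ten rows.

**Lemma B.3.** *Suppose $\|\theta^\tau-\bar\theta^\tau\|_\infty\le1/(4U)$ for all $\tau\le t$. Then $\|\hat p_j^t-\bar p_j^t\|_1\le K\varepsilon$, unless $j$ is a soft pump with positive target share. In that case, with $\nu$ the time of the current firing,*

$$\|\hat p_j^t-\bar p_j^t\|_1\le K\varepsilon+KA\,(E_{\nu+\sigma-1}+E_{\nu+\sigma}).$$

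*Proof.* Every score is within $1/4$ of its target. A gap of at least 1 between two target scores thus gives a ratio of at most $\varepsilon$ between the factors $e^{AS_{ij}^\tau}$. There are three cases.

*Case 1: the target share is zero.* Call a block *quiet* if its home target score exceeds all its other target scores by at least 1. The non-home tokens in quiet blocks receive total attention at most $C\varepsilon$.

Assign to every other block a home token whose target score exceeds all target scores of that block by at least 1:

- for a relay, the home token of the next block;
- for a pump, the home token at $r=1$ of the same firing;
- for starter $(l,i)$, the home token of block $l+1$.

The assigned token is more recent than the block, so its kernel weight is at least as large. Because the target share is zero, this token has already been written, with one exception.

The exception is a pump with $\sigma=-s$ at local time $r=0$, when $k(s)=0$. There the block $r=\sigma$ has weight zero. We assign to the block $r=0$ the home token at $r=-1$, which has target score $0$ and kernel weight $\kappa>0$.

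Each token is assigned at most $t_0$ times. The total non-home attention is therefore at most $K\varepsilon$.

*Case 2: the unit is a starter with $t\le l$.* The away class leads by at least 1 in every block, so it receives attention at least $1-C\varepsilon$.

*Case 3: the unit is a pump or relay with positive target share.* For a relay, the *leading token* is the current away token. For a pump, it is the away token at $r=\sigma$. A soft pump has a second leading token with the same target score, namely the home token at $r=\sigma-1$.

The leading away token has age at most $s$ and positive kernel weight, so this weight is bounded below by a constant. The high-scoring tokens of earlier firings have age at least $P-s-1\ge P/2$. By the score table, every nonleading token of age less than $P/2$ scores at least 1 below the leading tokens. The total weight of the nonleading tokens, relative to the leading away token, is thus at most

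$$K\Big(\varepsilon\sum_ak(a)+e^{A(2S+1/2)}\sum_{a\ge P/2}k(a)\Big)\le K\varepsilon,$$

by summability and (14). This settles relays and hard pumps.

For a soft pump, let $\xi'$ and $\xi$ be the score errors of the leading away and home tokens. The away token's share of their combined weight is

$$\frac{k(r-\sigma)e^{A\xi'}}{k(r-\sigma)e^{A\xi'}+k(r-\sigma+1)e^{A\xi}}.$$

This differs from $\pi_{\sigma,\rm soft}(r)$ by at most $A|\xi'-\xi|/4$. The vector $u_j$ is supported in its own module, so $|\xi'-\xi|\le U(E_{\nu+\sigma-1}+E_{\nu+\sigma})$. ∎

Subtract (12) from the recursion (10). Pumps exert force only on their own module. Under the hypothesis of Lemma B.3, each module therefore satisfies

$$E_{t+1}\le\rho E_t+K\varepsilon+KA\,\mathbf 1_{\{-s\le r\le0\}}\max_{\nu-s-1\le\tau\le t}E_\tau,\tag{15}$$

where the last term is present only at local times $-s\le r\le0$ of a firing $\nu$. Row $w$ satisfies the same inequality without the last term.

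Fix this constant $K$, and put

$$K_1=1+\frac K{1-\rho},\qquad H=(2+KA)^{s+2}.$$

First choose $A$ so large that

$$2HK_1e^{-A/2}\le\frac1{4U}.\tag{16}$$

Then choose $P$ so large that (14) holds and $\rho^{P-s-2}HK_1\le1$. This order is legitimate because $K,U,S$ do not depend on $A$ or $P$.

We now iterate (15). Since $E_1\le\varepsilon$, we have $E_t\le K_1\varepsilon$ up to local time $-s-1$ of the first firing.

Suppose this bound holds at local time $-s-1$ of some firing. Each of the next $s+2$ steps multiplies the bound on the running maximum by at most $2+KA$. Hence $E_t\le HK_1\varepsilon$ up to $r=1$. For $1\le r\le P-s-1$, it follows that

$$E_{\nu+r}\le\rho^{\,r-1}HK_1\varepsilon+\frac{K\varepsilon}{1-\rho}.$$

At $r=P-s-1$, which is local time $-s-1$ of the next firing, this is again at most $K_1\varepsilon$.

All errors, including those in row $w$, are thus at most $2HK_1\varepsilon$. The bound at time $t+1$ uses Lemma B.3 only up to time $t$, and by (16) it supplies the hypothesis of that lemma at time $t+1$. By induction,

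$$\|\theta^t-\bar\theta^t\|_\infty\le\frac1{4U}\qquad\text{for all }t\ge1.$$

Finally, apply Lemma B.1 to this circuit, and let $x_1$ be the point of relay $(0,1)$. For $t\ge t_0$, its target scores in block $t$ favor class 1 when $P$ divides $t$, and class 3 otherwise, with margin at least 1. The actual margin is at least $1/2$, which gives the stated predictions.

In particular, $S_{11}^t-S_{31}^t$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. It is a fixed affine function of $\mu^t$, so $\mu^t$ does not converge. This proves Theorem 3. Corollary 4 follows from Theorems 1 and 3. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Łojasiewicz Inequality).** *Let $F$ be real analytic near a compact subset $\mathcal K$ of a Euclidean space, and let $F_\infty\in F(\mathcal K)$. There are $\vartheta\in(0,1)$ and $K,c>0$ such that $|F(z)-F_\infty|^\vartheta\le K\|\nabla F(z)\|$ for all $z\in\mathcal K$ with $|F(z)-F_\infty|\le c$.*

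*Proof.* The inequality holds near each point of the level set (Łojasiewicz, 1965). Cover $\mathcal K\cap\{F=F_\infty\}$ by finitely many such neighborhoods, and take the largest exponent and constant. For small $c\le1$, these neighborhoods cover $\mathcal K\cap\{|F-F_\infty|\le c\}$. ∎

In Appendix A.1, we apply this lemma in the affine space $\{(p,\mu):\sum_ip_{ij}=1\text{ for all }j\}$. By (6), the trajectory stays in a compact set near which $F$ is analytic.

**Lemma C.2 (Concentration; Vershynin, 2018, Sections 2.6 and 2.8).** *Let $\bar X$ be the mean of $n$ independent copies of $X$. If $X$ is sub-exponential, then for every $u>0$ there is $c>0$ such that $\Pr(|\bar X-\mathbb EX|>u)\le2e^{-cn}$. If $X$ is sub-Gaussian, there is $K$ such that $|\bar X-\mathbb EX|\le K\sqrt{\log(2/\epsilon)/n}$ with probability at least $1-\epsilon$. The constants do not depend on $n$ or $\epsilon$.*
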